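# How Much of a Low-Rank Metric Update Must Be Retrained?

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a few triplets are added to a LogDet metric problem, how many columns of the update have to change? With an isotropic prior, the representer theorem confines the change to the span of the triplets. With a general prior and a rank budget, we show that one triplet can move every column of the exact optimum. At objective accuracy $\epsilon$, the worst-case number of columns moved by $m$ bounded triplets is of order $m\log^2(m/\epsilon)$. The upper bound does not depend on the dimension, the rank or any eigengap, and it allows nonconvex supervision. The frozen columns, and a subspace containing the trained ones, are chosen before the labels are seen. What remains is a small LogDet problem of the same form. The matching lower bound holds for logistic triplets, even when the optimum is certified and the change is chosen with full knowledge of the loss.

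## 1 Introduction

A metric $I+UU^\top$ may have many columns that come from a prior, fitted for example on unlabeled data, and only a few labeled comparisons to refine them. It would be convenient to freeze most columns and train the rest. We ask how many must be trained to reach the global optimum at the same rank.

Consider the objective $\langle C,W\rangle-\log\det(I+W)+h(W)$ studied by Hu (2026), with a single triplet in $h$. If the only constraint is $I+W\succ0$, stationarity reads $(I+W)^{-1}=C+\nabla h(W)$. The triplet then changes the metric by a matrix of rank at most two. Now require $W\succeq0$ and $\operatorname{rank}W\le r$. The matrix $C+\nabla h(W)$ still differs from $C$ by rank two, but only some of its eigenvectors are retained, and they all rotate. Section 5 gives an instance in which the ranges of the supervised and unsupervised optima meet only at zero.

Our main result is an approximate representer theorem for this setting. If supervision sees a $p$-dimensional subspace, all but $O(p\log^2(\Lambda/\epsilon))$ columns can be frozen at a cost of $\epsilon$, where $\Lambda$ bounds the scale of the data. The proof confines the competition between retained and omitted modes to $4p$ eigenvalues of the prior. Outside that window, a resolvent approximation identifies the few combinations of modes that respond. Repeating the reduction removes the dependence on the dimension. An explicit family of triplets shows that both logarithms are necessary.

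## 2 Related Work

**Optimality at a prescribed rank.** Hu (2026) gives a certificate for the objective above and proves that it vanishes at second-order points with a large enough eigengap. That paper also shows that the certificate can be positive at a global minimizer. We use its rotation argument, restricted to directions that supervision cannot see. The dimension count is in the spirit of Pataki (1998). Quadratic optimization over subspaces is NP-hard in general (Lai et al., 2024). Tang et al. (2026) obtain exact relaxations from a spectral gap. For a fixed number of measurements of a projector, Tantipongpipat et al. (2019) give an algorithm whose exponent grows with the square of the rank.

**Representer theorems.** Information-theoretic metric learning makes one rank-one correction per projection (Davis et al., 2007). Exact representer theorems for spectral regularizers are given by Argyriou et al. (2009), Abernethy et al. (2009) and Jain et al. (2012). In our problem they correspond to $C=I$, where the optimum is supported on the span of the triplets. Theorem 5 shows that an anisotropic prior with a rank budget admits no exact statement of this kind.

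**Low-rank perturbations of a spectrum.** Beckermann et al. (2018, 2021) approximate $f(C+X)-f(C)$ on Krylov spaces when $X$ has low rank. For a spectral projector, such bounds depend on the gap at the cutoff. Related singular value estimates appear in Beckermann and Townsend (2017). These results do not settle our question, because the gap can vanish and the optimum need not be a spectral truncation of $C+\nabla h(W)$.

The closest idea comes from quantum impurity models. Bravyi and Gosset (2017) use rational approximation to show that a local interaction leaves all but polylogarithmically many modes nearly frozen. We borrow that idea and the logarithmic bands of Wilson (1975). The squared logarithm is familiar from the approximation of $|x|$ by Newman (1964). The contribution here is a reduction that serves all losses at once in the rank-constrained problem, with a size independent of dimension and gap, together with a matching lower bound.

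## 3 A Reduced Problem at the Prescribed Rank

Let $\mathcal K_r$ be the positive semidefinite $d\times d$ matrices of rank at most $r$. Let $\mathcal K_r(\mathcal E)$ be those with range in a subspace $\mathcal E$, and write $\Pi_{\mathcal E}$ for the orthogonal projector onto $\mathcal E$. Unmarked matrix norms are spectral norms. Put

$$q_K(W)=\langle K,W\rangle-\log\det(I+W),\qquad J=q_C+h,\qquad J_r^\star=\min_{\mathcal K_r}J .$$

We use two facts from Hu (2026). First, let $K\succ0$ have eigenvalues $k_1\le\dots\le k_d$ and orthonormal eigenvectors $v_i$. Then $q_K$ is minimized on $\mathcal K_r$ by

$$V_K=\sum_{i\le r}t(k_i)v_iv_i^\top,\qquad t(k)=(1/k-1)_+ .$$

The minimum is $\sum_{i\le r}b(k_i)$, where $b(k)=\min_{s\ge0}\{ks-\log(1+s)\}$. Every minimizer has this form for some sorted eigenbasis, because it commutes with $K$ by stationarity and $b$ is strictly increasing on $(0,1]$.

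Second, if $h$ is convex and $K=C+\nabla h(W)$, then

$$J(V)-J(W)\ge q_K(V)-q_K(W). \tag{1}$$

Hence the certificate $\Delta_r(W)=q_K(W)-\inf_{\mathcal K_r}q_K$ bounds $J(W)-J_r^\star$.

Fix an unsupervised optimum $W_0=V_C$, a subspace $\mathcal B$ of dimension at most $p$, and a number $\Lambda\ge p\ge1$ with $\Lambda^{-1}I\preceq C\preceq\Lambda I$. A continuously differentiable $h:\mathbb S^d\to[0,\infty)$ is *admissible* if $h(W_0)\le\Lambda$ and, for every $W$,

$$\operatorname{range}\nabla h(W)\subseteq\mathcal B,\qquad \|\nabla h(W)\|_F\le\Lambda .$$

Such an $h$ depends only on $\Pi_{\mathcal B}W\Pi_{\mathcal B}$. It need not be convex. The main example is the logistic triplet loss

$$h(W)=\frac\eta m\sum_{i=1}^m\log\bigl(1+e^{1+\langle A_i,I+W\rangle}\bigr),\qquad A_i=u_iu_i^\top-v_iv_i^\top, \tag{2}$$

where $u_i$ and $v_i$ are the differences from an anchor to a positive and a negative. Here $p=2m$. If all triplets are drawn from $N$ points, one can take $p=N-1$ for any $m$.

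A *reduction* is a triple $(F,\mathcal E,r')$ with

$$F\succeq0,\qquad \operatorname{rank}F+r'\le r,\qquad W_0-F\in\mathcal K_{r'}(\mathcal E).$$

We may always assume $r'\le\dim\mathcal E$. Thus $F$ collects the frozen columns of a factor of $W_0$, and $r'$ further columns are trained inside $\mathcal E$. The reduction has *error* $\epsilon$ if every admissible $h$ satisfies

$$\min\{J(F+V):V\in\mathcal K_{r'}(\mathcal E)\}\le J_r^\star+\epsilon .$$

**Proposition 1 (The reduced problem).** *Let $(F,\mathcal E,r')$ be a reduction, and let the columns of $Z$ be a basis of $\mathcal E$ with $Z^\top(I+F)^{-1}Z=I$. Put $C'=Z^\top CZ$ and $h'(Y)=h(F+ZYZ^\top)$. For $Y\succeq0$,*

$$J(F+ZYZ^\top)=q_C(F)+q_{C'}(Y)+h'(Y).$$

*The matrix $Y_0$ defined by $W_0=F+ZY_0Z^\top$ is an unsupervised optimum for $C'$ at rank $r'$. The reduced problem satisfies the standing assumptions with $Z^\top\mathcal B$ and $\Lambda^2$ in place of $\mathcal B$ and $\Lambda$.*

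The identity follows from $\det(I+F+ZYZ^\top)=\det(I+F)\det(I+Y)$. The lifted feasible set lies in $\mathcal K_r$ and contains $W_0$, which proves the claim about $Y_0$. Since $0\preceq F\preceq W_0\preceq(\Lambda-1)I$, we have $I\preceq Z^\top Z\preceq\Lambda I$. This gives the bounds on $C'$ and on $\nabla h'=Z^\top(\nabla h)Z$.

## 4 How Many Columns Can Be Frozen?

Operation counts refer to real arithmetic with symmetric eigendecompositions.

**Theorem 2 (An approximate representer theorem).** *For every $0<\epsilon\le1/2$ there is a reduction with error $\epsilon$ and*

$$r'\le\dim\mathcal E\le c\,p\log^2(\Lambda/\epsilon),$$

*where $c$ is an absolute constant. It is computed without knowledge of $h$, in a number of operations polynomial in $d$ and $\log(\Lambda/\epsilon)$.*

The proof repeats the following step, whose bound still involves $d$.

**Lemma 3 (One reduction).** *For every $M\ge\max\{d,\Lambda,10\}$, a reduction with error $1/M$ and $\dim\mathcal E\le c_1p\log^2M$ can be computed without knowledge of $h$, in a number of operations polynomial in $d$ and $\log M$. The constant $c_1$ is absolute.*

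To see where the bound comes from, split the spectrum of $C$ into low modes, high modes and a window of $4p$ modes around the cutoff. An exchange argument shows that every omitted eigenvalue of $C+\nabla h(W)$ at a minimizer lies above the low modes. The low component of its eigenvector is therefore a resolvent of $C$ applied to a vector of $\mathcal B$. All such resolvents are captured by $O(\log M)$ spectral bands and $O(\log M)$ polynomial terms per band. The same holds for the high components of retained eigenvectors. Appendices A.1 and A.2 give the proof.

*Proof of Theorem 2.* Set $M_*=c_2\Lambda^2/\epsilon$ with $c_2\ge10$. Since $p\le\sqrt{M_*}$, a large absolute $c_2$ ensures $c_1p\log^2M\le M/2$ for all $M\ge M_*$.

Start from the trivial reduction $(0,\mathbb R^d,r)$. Given a reduction $(F,\mathcal E,r')$, form its reduced problem by Proposition 1. Apply Lemma 3 to that problem with $M=\max\{\dim\mathcal E,M_*\}$, and call the result $(F_2,\mathcal E_2,r_2)$. Then

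$$(F+ZF_2Z^\top,\ Z\mathcal E_2,\ r_2)$$

is a reduction of the original problem, and the error has grown by at most $1/M$. Each reduced problem is formed from the original one. Its scale parameter is therefore always $\Lambda^2\le M_*$, however many steps have been taken.

While $\dim\mathcal E>M_*$, each step at least halves the dimension. The errors of these steps sum to at most $2/M_*$. One final step with $M=M_*$ leaves dimension at most $c_1p\log^2M_*$ and total error at most $3/M_*\le\epsilon$. ∎

**Certifying an update.** For convex $h$, let $\Delta'_{r'}$ be the certificate of the reduced problem. Proposition 1 and Theorem 2 give

$$J(F+ZYZ^\top)-J_r^\star\le\Delta'_{r'}(Y)+\epsilon .$$

After one preprocessing step, each check needs an eigendecomposition of order $O(p\log^2(\Lambda/\epsilon))$. The same reduction serves any relabeling or reweighting of the triplets that remains admissible.

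**Computing a global minimizer.** The reduced problem can also be searched when the certificate does not vanish.

**Proposition 4 (A list of candidates).** *Given the reduced problem from Theorem 2, one can list $(\Lambda/\epsilon)^{O(p^2)}$ feasible matrices $Y$ in $(\Lambda/\epsilon)^{O(p^2)}$ operations. For every admissible $h$, some listed $Y$ satisfies $J(F+ZYZ^\top)\le J_r^\star+2\epsilon$.*

Thus $d$ and $r$ affect only the polynomial preprocessing and lifting. Appendix A.3 constructs the list.

**Many triplets.** The dimension $p$ can be replaced by a numerical rank. For the loss (2), put $\Sigma=(\eta/m)\sum_i(u_iu_i^\top+v_iv_i^\top)$, and assume $\operatorname{tr}\Sigma\le\Lambda$ and $h(W_0)\le\Lambda$. Let $\mathcal B$ be spanned by $p$ leading eigenvectors of $\Sigma$, and let $\sigma$ be the sum of the other eigenvalues. The reduction built from $\mathcal B$ loses at most $\epsilon+12\Lambda^{5/2}\sqrt\sigma$ for this $h$. Appendix A.4 proves the estimate.

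## 5 What a Single Triplet Forces

One could hope to move fewer columns by choosing them after the loss is known. The next result rules this out.

**Theorem 5 (A matching lower bound).** *For all integers $m,n\ge1$ there is an instance with $d=2mn$ and $r=mn$ with the following properties. The spectrum of $C$ lies in $[3/8,5/8]$. The loss is (2), with unit vectors $u_i,v_i$ and $\eta=m/8$. The certificate vanishes at a global minimizer. Every $W\in\mathcal K_r$ satisfies*

$$J(W)-J_r^\star\ \ge\ \frac{e^{-25\sqrt n}}{768\,n}\,\dim(\ker W\cap\ker W_0). \tag{3}$$

In this instance $\operatorname{rank}W_0=r=d/2$. The dimension in (3) is therefore at least $r-\operatorname{rank}(W-W_0)$. It is also at least $\dim(\operatorname{range}W\cap\operatorname{range}W_0)$, which bounds the number of columns of a factor of $W_0$ that can be kept. With $m=1$, an exact minimizer keeps none of them.

For $\epsilon\le me^{-25}/2000$, choose

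$$n=\Bigl\lfloor\tfrac1{625}\log^2\tfrac{m}{2000\,\epsilon}\Bigr\rfloor .$$

If $J(W)\le J_r^\star+\epsilon$, the dimension in (3) is below $mn/2$. More than $mn/2$ columns must change, and $\operatorname{rank}(W-W_0)>mn/2$. These instances satisfy the standing assumptions with $p=2m$ and $\Lambda=3m$. Theorems 2 and 5 therefore determine the worst-case order $m\log^2(m/\epsilon)$.

The construction places eigenvalues geometrically on both sides of the cutoff and couples the two sides by one triplet. The resulting rotation dominates a Cauchy matrix. Both the eigengap and the least eigenvalue of that matrix are at least $e^{-O(\sqrt n)}$. Appendix A.5 gives the calculation.

## 6 Discussion

A rank budget removes the exact representer theorem, but restoring it to accuracy $\epsilon$ costs only a squared logarithm. Theorem 5 shows that this cost already arises in instances whose optimum is certified. Theorem 2 shows that spurious minima and nonconvex losses do not increase its order.

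The constants are large, and we report no experiments. The reduction is informative when the supervised subspace is much smaller than the feature space. The benchmarks of Hu (2026), with thousands of triplets in at most 64 dimensions, lie outside that regime. The leading constant in the number of moved columns remains open. So does a construction of the reduction that avoids a dense eigendecomposition of the prior.

## References

- J. Abernethy, F. Bach, T. Evgeniou and J.-P. Vert. A new approach to collaborative filtering: operator estimation with spectral regularization. *JMLR* 10, 2009.
- A. Argyriou, C. Micchelli and M. Pontil. When is there a representer theorem? Vector versus matrix regularizers. *JMLR* 10, 2009.
- B. Beckermann, A. Cortinovis, D. Kressner and M. Schweitzer. Low-rank updates of matrix functions II: rational Krylov methods. *SIAM J. Numer. Anal.* 59, 2021.
- B. Beckermann, D. Kressner and M. Schweitzer. Low-rank updates of matrix functions. *SIAM J. Matrix Anal. Appl.* 39, 2018.
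- B. Beckermann and A. Townsend. On the singular values of matrices with displacement structure. *SIAM J. Matrix Anal. Appl.* 38, 2017.
- S. Bravyi and D. Gosset. Complexity of quantum impurity problems. *Commun. Math. Phys.* 356, 2017.
- J. Davis, B. Kulis, P. Jain, S. Sra and I. Dhillon. Information-theoretic metric learning. *ICML*, 2007.
- E. Hu. When is a low-rank metric update globally optimal? arXiv:2611.41457, 2026.
- P. Jain, B. Kulis, J. Davis and I. Dhillon. Metric and kernel learning using a linear transformation. *JMLR* 13, 2012.
- Z. Lai, L.-H. Lim and K. Ye. Grassmannian optimization is NP-hard. arXiv:2406.19377, 2024.
- D. J. Newman. Rational approximation to $|x|$. *Michigan Math. J.* 11, 1964.
- G. Pataki. On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. *Math. Oper. Res.* 23, 1998.
- T. Tang, Y. Khoo, Z. Lai and L.-H. Lim. Quadratic programming on the Stiefel, Grassmann, and flag manifolds in polynomial time. arXiv:2611.37748, 2026.
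- U. Tantipongpipat, S. Samadi, M. Singh, J. Morgenstern and S. Vempala. Multi-criteria dimensionality reduction with applications to fairness. *NeurIPS*, 2019.
- K. G. Wilson. The renormalization group: critical phenomena and the Kondo problem. *Rev. Mod. Phys.* 47, 1975.

## A Proofs and extensions

### A.1 Exchanges that supervision cannot see

Let $W$ minimize $q_{\tilde C}+h$ over $\mathcal K_r$, for any prior $\tilde C\succ0$. Put $X=\nabla h(W)$ and $K=\tilde C+X$. Stationarity in a factor of $W$ gives $(K-(I+W)^{-1})W=0$. Hence $K$ and $W$ have a common orthonormal eigenbasis $v_i$, with eigenvalues $k_i$ and $s_i$.

Call a mode *retained* if $s_i>0$ and *omitted* otherwise. A retained mode has $k_i=1/(1+s_i)<1$. If $P$ is the projector onto the range of $W$, then

$$WK=P(I-K). \tag{4}$$

If $\operatorname{rank}W<r$, adding a small multiple of $v_jv_j^\top$ is feasible. In that case every omitted mode has $k_j\ge1$.

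**Lemma 6.** *Each omitted mode lies strictly below at most $p$ retained modes in the spectrum of $K$. Each retained mode lies strictly above at most $p$ omitted modes.*

*Proof.* Consider pairs with $i$ retained, $j$ omitted and $k_j<k_i$. For coefficients $x_{ij}$ on these pairs, put

$$\Omega=\sum x_{ij}(v_jv_i^\top-v_iv_j^\top),\qquad W(\theta)=e^{\theta\Omega}We^{-\theta\Omega}.$$

Then $W'(0)=\sum x_{ij}s_i(v_jv_i^\top+v_iv_j^\top)$.

Suppose one omitted $j$ occurs in more than $p$ pairs. Choose a nonzero $x$ on these pairs with $\sum_ix_{ij}s_iv_i\perp\mathcal B$. If instead one retained $i$ occurs in more than $p$ pairs, choose a nonzero $x$ on them with $\sum_jx_{ij}v_j\perp\mathcal B$. In both cases $\Pi_{\mathcal B}W'(0)\Pi_{\mathcal B}=0$.

The compression of $W(\theta)-W$ to $\mathcal B$ is thus $O(\theta^2)$, and so

$$h(W(\theta))-h(W)=\langle X,W(\theta)-W\rangle+o(\theta^2).$$

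The determinant is constant along the curve. The objective therefore changes by

$$\langle K,W(\theta)-W\rangle+o(\theta^2)=\theta^2\sum x_{ij}^2s_i(k_j-k_i)+o(\theta^2).$$

This is negative for small $\theta\ne0$, a contradiction. ∎

### A.2 Proof of Lemma 3

**Opening a gap.** Choose a sorted eigenbasis of $C$ that represents $W_0$, with eigenvalues $\lambda_1\le\dots\le\lambda_d$. Put $r_0=\operatorname{rank}W_0$. Let $\mathcal L$ be spanned by the eigenvectors with index at most $r_0-2p$, and $\mathcal H$ by those with index above $r_0+2p$. Either space may be zero. Set

$$\gamma=M^{-16},\qquad \tilde C=C-\gamma\Pi_{\mathcal L}+\gamma\Pi_{\mathcal H}.$$

The shift preserves the order of the eigenvalues, which we denote by $\tilde\lambda_i$.

Fix an admissible $h$, and let $W_*$ minimize $\tilde J=q_{\tilde C}+h$ over $\mathcal K_r$. Both $J$ and $\tilde J$ are at most $M+1$ at $W_0$. Since both priors dominate $I/(2M)$, both objectives are at least $\operatorname{tr}W/(4M)-d\log(4M)$. Their minimizers therefore have trace at most $M^4$. It follows that

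$$J(W_*)\le J_r^\star+2\gamma M^4 . \tag{5}$$

On the positive semidefinite cone, $\nabla J$ has nuclear norm at most $d(2M+1)\le M^3$. It suffices to construct a reduction, independent of $h$, whose feasible set comes within $M^{-5}$ of $W_*$ in spectral norm.

**The window.** Use the notation of Appendix A.1 at $W_*$, with the $k_i$ sorted increasingly. Since $\operatorname{rank}X\le p$, interlacing gives $\tilde\lambda_{i-p}\le k_i\le\tilde\lambda_{i+p}$ whenever the indices are defined.

Put $\lambda_-=\lambda_{r_0-2p+1}$ if $\mathcal L\ne0$, and $\lambda_-=-\infty$ otherwise. Put $\lambda_+=\lambda_{r_0+2p}$ if $\mathcal H\ne0$, and $\lambda_+=\infty$ otherwise. We claim that

$$k\ge\lambda_-\ \text{ for omitted modes},\qquad k\le\lambda_+\ \text{ for retained modes}. \tag{6}$$

Take an omitted mode, with $\mathcal L\ne0$. If $\operatorname{rank}W_*<r$, then $k\ge1>\lambda_-$. Otherwise Lemma 6 places at least $r-p$ retained modes at or below $k$. Hence $k\ge k_{r-p+1}\ge\tilde\lambda_{r-2p+1}\ge\lambda_-$.

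Take a retained mode, with $\mathcal H\ne0$. If $r_0<r$, then $k<1\le\lambda_{r_0+1}\le\lambda_+$. Otherwise Lemma 6 leaves fewer than $r+p$ modes strictly below $k$. Hence $k\le k_{r+p}\le\tilde\lambda_{r+2p}=\lambda_+$.

**Approximating the resolvents.** Suppose $\mathcal L\neq0$. On $\mathcal L$, the operator $S=\lambda_-I-\tilde C$ has spectrum in $[\gamma,2M]$. Split this interval into $O(\log M)$ bands $[w,2w)$ with $w=2^l\gamma$, and let $\Pi_l$ be the spectral projectors of $S$. Choose the least $T$ with $3^{-T}\le M^{-38}$, and define

$$\mathcal L'=\sum_l\sum_{j<T}S^j\Pi_l\mathcal B\ \subseteq\ \mathcal L .$$

Its dimension is $O(p\log^2M)$.

For $x\in[w,2w)$ and $a\ge0$, put $\rho=(3w/2-x)/(3w/2+a)$. Then $|\rho|\le1/3$ and

$$\frac1{x+a}=\frac1{3w/2+a}\sum_{j<T}\rho^j+\frac{\rho^T}{x+a}.$$

Thus $(S+aI)^{-1}\Pi_{\mathcal L}y$ lies within $3^{-T}\|y\|/\gamma$ of $\mathcal L'$ for every $y\in\mathcal B$.

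An omitted unit eigenvector $v$ satisfies $(kI-\tilde C)v=Xv$, where $Xv\in\mathcal B$ and $\|Xv\|\le M$. By (6) we can take $a=k-\lambda_-$. So $\Pi_{\mathcal L}v$ lies within $M^{-21}$ of $\mathcal L'$.

Construct $\mathcal H'\subseteq\mathcal H$ in the same way from $\tilde C-\lambda_+I$, and argue with the retained eigenvectors. Let $\mathcal G=\mathcal H\ominus\mathcal H'$. Summing squares over at most $d$ eigenvectors gives

$$\|(I-P)\Pi_{\mathcal L\ominus\mathcal L'}\|\le M^{-20},\qquad \|P\,\Pi_{\mathcal G}\|\le M^{-20}. \tag{7}$$

If $\mathcal L$ or $\mathcal H$ is zero, take its primed subspace to be zero.

**The frozen columns.** Let $\Theta$ be the restriction of $\tilde C^{-1}-I$ to $\mathcal L$. It satisfies $\gamma I\preceq\Theta\preceq2MI$. Let the $f$ columns of $Q$ be an orthonormal basis of

$$\{y\in\mathcal L:\ \Theta^{1/2}y\perp\mathcal L',\ \ \tilde C^{-1}\Theta^{-1/2}y\perp\mathcal B\}.$$

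Then $f\ge\dim\mathcal L-\dim\mathcal L'-p$. Define

$$\Phi=W_0^{1/2}Q,\qquad \tilde\Phi=\Theta^{1/2}Q,\qquad \Psi=\Theta^{-1/2}Q,\qquad F=\Phi\Phi^\top .$$

The matrix $W_0-F=W_0^{1/2}(I-QQ^\top)W_0^{1/2}$ is positive semidefinite of rank $r_0-f$. Put

$$\mathcal E=(\operatorname{range}\Psi\oplus\mathcal G)^\perp+\operatorname{range}(W_0-F),\qquad r'=\min\{r-f,\dim\mathcal E\}.$$

This is a reduction, and it does not depend on $h$. Its dimension is at most

$$8p+2\dim\mathcal L'+\dim\mathcal H'=O(p\log^2M).$$

**Recovering the minimizer.** By construction $X\tilde C^{-1}\Psi=0$, so $K\tilde C^{-1}\Psi=\Psi$. Equation (4) now gives the exact identity

$$W_*\Psi=P(I-K)\tilde C^{-1}\Psi=P(\tilde C^{-1}-I)\Psi=P\tilde\Phi .$$

Put $R=(I-P)\tilde\Phi$. By (7), $\|R\|\le M^{-19}$. Since $\|\Psi\|\le M^8$ and $\Psi^\top\tilde\Phi=I$, the matrix $\Psi^\top W_*\Psi=I-\Psi^\top R$ lies within $M^{-11}$ of $I$. Define

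$$F_*=W_*\Psi(\Psi^\top W_*\Psi)^{-1}\Psi^\top W_*,\qquad V_*=W_*-F_* .$$

We have $V_*=W_*^{1/2}(I-\Pi)W_*^{1/2}$, where $\Pi$ projects onto the $f$-dimensional range of $W_*^{1/2}\Psi$. Hence

$$0\preceq V_*\preceq W_*\preceq M^4P,\qquad \operatorname{rank}V_*\le r-f,\qquad V_*\Psi=0 .$$

The matrix $V=(I-\Pi_{\mathcal G})V_*(I-\Pi_{\mathcal G})$ annihilates both $\Psi$ and $\mathcal G$, so $V\in\mathcal K_{r'}(\mathcal E)$. Three estimates complete the proof.

- By (7), $\|V_*^{1/2}\Pi_{\mathcal G}\|\le M^{-18}$. Thus $\|V-V_*\|\le2M^{-16}$.
- Since $F_*=(\tilde\Phi-R)(I-\Psi^\top R)^{-1}(\tilde\Phi-R)^\top$ and $\|\tilde\Phi\|^2\le2M$, we have $\|F_*-\tilde\Phi\tilde\Phi^\top\|\le M^{-9}$.
- On $\mathcal L$, the commuting operators $W_0$ and $\Theta$ differ by at most $2M^2\gamma$. Their square roots differ by at most $\sqrt2M^{-7}$. Thus $\|F-\tilde\Phi\tilde\Phi^\top\|\le4M^{-13/2}$.

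Together they give $\|F+V-W_*\|\le M^{-5}$. With (5), the error is at most $M^{-2}+2M^{-12}\le1/M$. ∎

### A.3 Proof of Proposition 4

Apply the first two paragraphs of Appendix A.2 to the reduced problem, with $M=M_*$. It suffices to list a feasible matrix within $M^{-5}$ of the resulting $W_*$.

By interlacing, only the eigenvalues of $K$ with indices from $r_0-3p+1$ to $r_0+3p$ can lie in $(\lambda_--\gamma,\lambda_++\gamma)$. We can therefore choose

$$\alpha\in(\lambda_--\gamma,\lambda_-),\qquad \beta\in(\lambda_+,\lambda_++\gamma)$$

at distance at least $\gamma/(14p)$ from the spectrum of $K$. If $\lambda_-$ or $\lambda_+$ is infinite, take the corresponding cut point to be infinite. By (6),

$$W_*=\sum_{k_i<\alpha}t(k_i)v_iv_i^\top+\Gamma\Gamma^\top .$$

Here $\Gamma$ has at most $6p$ columns, all in the spectral subspace of $K$ for $(\alpha,\beta)$. That subspace has dimension at most $6p$. Also $\|\Gamma\|\le M^2$, and the two terms use at most $r'$ columns in total.

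The eigenvalues below $\alpha$ are at least $1/(1+M^4)$. Hence the first sum and the middle spectral projector are each of the form $\phi(K)$, with $\phi$ an $M^{O(1)}$-Lipschitz function on an $M^{-O(1)}$-neighborhood of the spectrum. Expansion in the two eigenbases gives

$$\|\phi(K)-\phi(K')\|_F\le\operatorname{Lip}(\phi)\,\|K-K'\|_F$$

for nearby $K'$.

Now round the $O(p^2)$ coordinates of $X$ to a grid of mesh $M^{-c_3}$. For a large absolute $c_3$, both matrices keep their ranks and move by at most $M^{O(1)-c_3}$. Project $\Gamma$ onto the new middle subspace and round its at most $36p^2$ coordinates to the same grid. The result is feasible and lies within $M^{-5}$ of $W_*$.

The algorithm enumerates both grids, the two cut indices and the width of $\Gamma$, and keeps the feasible results. There are $M^{O(p^2)}$ choices. ∎

### A.4 Triplets of small numerical rank

Define $\bar h(W)=h(W_0+\Pi_{\mathcal B}(W-W_0)\Pi_{\mathcal B})$, which is admissible. Softplus is 1-Lipschitz, so the Cauchy–Schwarz inequality gives

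$$|h(W)-\bar h(W)|\le2\|W-W_0\|\sqrt{\sigma\operatorname{tr}\Sigma}.$$

Consider a global minimizer of $J$, and a minimizer of $q_C+\bar h$ over the feasible set of the reduction. Comparison with $W_0$ shows that each satisfies $q_C(W)\le q_C(W_0)+\Lambda$. Removing the largest eigenvalue $s$ of $W$ leaves a matrix in $\mathcal K_r$. Hence $s/\Lambda-\log(1+s)\le\Lambda$. Since $\log(1+s)\le\sqrt s$, this gives $s\le3\Lambda^2$.

The two losses therefore differ by at most $6\Lambda^{5/2}\sqrt\sigma$ at each minimizer. Applying Theorem 2 to $\bar h$ proves the estimate. ∎

### A.5 Proof of Theorem 5

**The instance.** Put

$$x_j=\tfrac18e^{-j/\sqrt n},\qquad D=\operatorname{diag}(x_1,\dots,x_n),\qquad g=x_n,\qquad z=n^{-1/2}(1,\dots,1)^\top .$$

On $\mathbb R^{2n}$, take the prior $\tfrac12I+\operatorname{diag}(-D,D)$ and the triplet $u=(z,z)/\sqrt2$, $v=(z,-z)/\sqrt2$. Write $A=uu^\top-vv^\top$, which has trace zero. The full instance is the direct sum of $m$ copies. The kernel of $W_0$ consists of the second halves of the copies.

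**A certified minimizer.** In one copy, for $0\le\tau\le1/8$, let

$$K=\tfrac12I+H,\qquad H=\begin{pmatrix}-D&\tau zz^\top\\ \tau zz^\top&D\end{pmatrix}.$$

This is the prior plus $\tau A$, and its spectrum lies in $[1/4,3/4]$. Apply the min–max principle to the two coordinate blocks. It shows that $H$ has $n$ eigenvalues at most $-g$ and $n$ eigenvalues at least $g$. The rank-$n$ matrix $V_K$ is therefore continuous in $\tau$, and $|\langle A,V_K\rangle|\le3$.

The map

$$\tau\mapsto\tfrac18\bigl(1+e^{-1-\langle A,V_K\rangle}\bigr)^{-1}$$

sends $[0,1/8]$ into $[1/100,1/8]$, so it has a fixed point. Use that $\tau$ in every copy, and let $W_*$ be the direct sum of the matrices $V_K$. Then $C+\nabla h(W_*)$ is the direct sum of the matrices $K$. Hence $\Delta_r(W_*)=0$, and $W_*$ is a global minimizer.

**The rotation.** In one copy, the projector onto the range of $W_*$ is $P=(I-\operatorname{sgn}H)/2$, where

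$$\operatorname{sgn}H=\frac1\pi\,\mathrm{p.v.}\!\int_{\mathbb R}(H-\mathrm i\omega I)^{-1}d\omega .$$

Put $a=(D+\mathrm i\omega I)^{-1}z$. Block elimination shows that the upper right block of the resolvent is $\tau aa^*/(1+\tau^2|z^\top a|^2)$. This matrix is positive semidefinite for every $\omega$, and $\tau^2|z^\top a|^2\le(8g)^{-2}=e^{2\sqrt n}$. Therefore

$$-P_{12}\ \succeq\ \frac{e^{-2\sqrt n}}{200}\cdot\frac1{2\pi}\int_{\mathbb R}aa^*\,d\omega=\frac{e^{-2\sqrt n}}{200\,n}\Bigl[\frac1{x_j+x_l}\Bigr]_{j,l}.$$

The Cauchy matrix equals $D^{-1/2}ED^{-1/2}$, with

$$E_{jl}=\frac1{2\cosh\frac{j-l}{2\sqrt n}}=\int_{\mathbb R}\frac{e^{\mathrm i(j-l)\omega/\sqrt n}}{2\cosh\pi\omega}\,d\omega .$$

In the quadratic form of $E$, keep only $|\omega|\le\pi\sqrt n$. Parseval's identity gives $E\succeq\pi\sqrt n\,e^{-\pi^2\sqrt n}I$. Since $D^{-1}\succeq8I$,

$$-P_{12}\succeq\mu I,\qquad \mu=\frac{e^{-12\sqrt n}}{8\sqrt n}.$$

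From now on, $K$ and $P$ denote the direct sums. Every $y\in\ker W_0$ satisfies

$$y^\top Py=\|Py\|^2\ge\mu^2\|y\|^2. \tag{8}$$

**The cost of keeping a direction.** Let $W\in\mathcal K_r$ and $\mathcal N=\ker W\cap\ker W_0$. The space $\mathcal N^\perp$ contains the range of $W$ and has dimension at least $r$. We can therefore choose orthonormal eigenvectors $w_1,\dots,w_r$ of $W$ in $\mathcal N^\perp$ whose span contains that range. Let $\Pi$ project onto their span. The function $b$ is concave, so Jensen's inequality gives

$$q_K(W)\ge\sum_ib(w_i^\top Kw_i)\ge\operatorname{tr}(\Pi\,b(K)).$$

On the other hand, $q_K(W_*)=\operatorname{tr}(P\,b(K))$.

We have $b'\ge1/3$ on $[1/4,3/4]$. The eigenvalues of $b(K)$ on $\ker P$ thus exceed those on the range of $P$ by at least $2g/3$. Since $\Pi$ and $P$ have the same rank, (1) and (8) give

$$J(W)-J_r^\star\ \ge\ \operatorname{tr}\bigl((\Pi-P)b(K)\bigr)\ \ge\ \frac{2g}3\operatorname{tr}\bigl(P(I-\Pi)\bigr)\ \ge\ \frac{2g}3\,\mu^2\dim\mathcal N .$$

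Substituting $g=e^{-\sqrt n}/8$ and the value of $\mu$ proves (3). ∎
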